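# Finite-Time Stabilization of a Heated Two-Phase Screw Extruder from the Inlet Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In screw extrusion-based 3D printing, the supply of melt is set by the position of the interface between granules and molten polymer. Koga, Straub, Diagne and Krstic described this process by a two-phase Stefan problem with advection and barrel heating. Their stability theorem concerns the unheated case, in which the barrel is at the melting point and the nozzle flux is zero, and it takes the melt to be static. We treat the full nonlinear two-phase model in every other case in which the barrel is at or above the melting point and the nozzle flux is nonnegative. We construct a time-periodic feedback that measures only the inlet temperature and only cools. It preserves the validity of the model and brings the temperature and the interface exactly to the steady state in finite time, so that the $H^1$ stability estimate holds with every decay rate. The setpoint may lie on either side of the initial interface. The initial profile need not be near the target. It must be piecewise smooth and physically valid, lie above a prescribed steady state, and satisfy explicit slope conditions in the solid. If a heated barrel transfers heat better to the melt than to the granules, an explicit layer next to the nozzle is excluded. In the unheated case, no controller can achieve these conclusions.*

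## 1 Introduction

A screw extruder lets a 3D printer work directly from polymer granules. The screw carries the granules along a heated barrel, where they melt before reaching the nozzle. Steady production requires the melting front to stay at a chosen position, and the available actuator is the cooling of the material at the inlet.

Koga, Straub, Diagne and Krstic [1] modeled the process as a two-phase Stefan problem. They designed a backstepping controller that measures the interface position and the inlet temperature. Their main result [1, Theorem 2] states exponential stability, at a rate limited by the plant constants, under four assumptions:

1. The melt is at steady state.
2. The initial temperature estimate lies below the true temperature.
3. The barrel is at the melting point and the nozzle flux vanishes.
4. The setpoint lies far enough downstream of the initial interface.

The third assumption makes the target temperature uniform. The heated extruder is studied there through a linearized design and simulations, without a stability proof.

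Related restrictions appear elsewhere in the control of Stefan problems. Output feedback for one phase was developed in [2]. For two phases, Koga and Krstic [3] proved exponential stability with one actuator and full-state feedback. Their model has no advection or sources, their setpoints obey a one-sided restriction, and nonuniform target profiles are left for future work. Tracking designs are available for crystal growth [4] and for second-order interface dynamics [5]. Exact arrival in finite time is known for open-loop controls and initial states near the target, for one phase [6] and for two phases with a control in each [7]. We know of no earlier finite-time feedback stabilization result for a two-phase Stefan problem.

For a heated extruder, this paper improves on [1, Theorem 2] by

- treating the nonlinear dynamics of both phases around a nonuniform steady state, with a proof of model validity,
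- allowing setpoints on both sides of the initial interface,
- replacing exponential convergence by convergence in finite time,
- and using neither the interface measurement nor an initial temperature estimate.

The hypotheses are Assumptions 1–3 below. They ask for a heated barrel or nozzle, may exclude a layer next to the nozzle, and impose a lower bound and slope conditions on the initial profile. Our controller differs from that of [1]. The unheated case is not covered, and Proposition 2 shows that our conclusions are false there.

The controller has two parts. The first is a static function of the inlet temperature. It keeps the model valid and brings the state near the target. Its analysis adapts two classical tools, sweeping by barriers and the steepness comparison of Kolmogorov, Petrovskii and Piskunov [8]. The second part is a small correction that estimates and cancels more and more modes on shorter and shorter windows. This follows the iteration of Lebeau and Robbiano [9] and its use in periodic feedback by Coron and Nguyen [10] and Xiang [11]; see also [12]. Alternating observation with actuation is an idea found in Coron [13]. Our linearized plant is a heat equation with a point mass, a system whose controllability was studied by Hansen and Martinez [14].

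Section 2 recalls the model, and Section 3 analyzes its steady states. The estimator and the control law are designed in Sections 4 and 5. Section 6 states and proves the main theorem. Section 7 examines its assumptions, and Section 8 concludes.

## 2 Thermodynamic Model of the Extruder

The granules occupy $0<x<s(t)$ and the melt occupies $s(t)<x<L$. In phase $i\in\{\mathrm s,\mathrm l\}$, the temperature satisfies [1]
$$\partial_tT_i=\alpha_i\partial_x^2T_i-b\,\partial_xT_i+h_i(T_{\rm b}-T_i).\tag{1}$$
Here $b$ is the screw speed, $T_{\rm b}$ the barrel temperature, and $h_i=\alpha_i\bar h_i/k_i$. The constants $\alpha_i$, $k_i$, $\bar h_i$ are the diffusivity, the conductivity and the heat transfer coefficient. These constants and $b$ are positive. Let $T_{\rm m}$ be the melting point and $\ell>0$ the latent heat per unit volume. Put
$$v=k_i(T_i-T_{\rm m}),\qquad r=T_{\rm b}-T_{\rm m},\qquad \mathcal L_i=\alpha_i\partial_x^2-b\partial_x-h_i,\qquad f_i=\alpha_i\bar h_ir .$$
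The model of [1] then reads
$$v_t=\mathcal L_iv+f_i\quad\text{in phase }i,\tag{2}$$
$$v_x(0,t)=-q_{\rm f}(t),\qquad v_x(L,t)=q_{\rm m}^*,\tag{3}$$
$$v(s(t),t)=0,\qquad \ell\dot s(t)=v_x(s(t)-,t)-v_x(s(t)+,t).\tag{4}$$
The input is the inlet flux $q_{\rm f}$, and the nozzle flux $q_{\rm m}^*$ is constant. The initial state is $(v_0,s_0)$. Our only measurement is $Y(t)=v(0,t)$. We omit the index $i$ when a formula holds in both phases.

The model is valid when $v\le0$ in the solid and $v\ge0$ in the melt. We call a state *strictly valid* if
$$v<0\text{ on }[0,s),\qquad v>0\text{ on }(s,L],\qquad v_x(s\pm)>0.\tag{5}$$

**Assumption 1.** $r\ge0$, $q_{\rm m}^*\ge0$, and $(r,q_{\rm m}^*)\neq(0,0)$.

To fix the interface near a point $s_\flat\in(0,L)$, choose $\zeta\in C_c^\infty(0,L)$ equal to one near $s_\flat$. Set $X=s-s_\flat$ and $J=1+X\zeta'$. While $|X|\,\|\zeta'\|_\infty\le\frac12$, the function $U(y,t)=v(y+X\zeta(y),t)$ satisfies (3) and
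$$U_t=\mathcal LU+f+\mathcal N[X]U,\qquad U(s_\flat,t)=0,\qquad \ell\dot X=-[U_y],\tag{6}$$
$$\mathcal N[X]U=\alpha(J^{-2}-1)U_{yy}+\big(b-bJ^{-1}-\alpha X\zeta''J^{-3}+\dot X\zeta J^{-1}\big)U_y.\tag{7}$$
The jump $[U_y]$ is the right limit minus the left limit at $s_\flat$. A *solution* is a pair $(v,s)$ such that, locally in time, $s\in H^1$ and $U\in W^{2,1}_2$ in each phase.

## 3 Steady-State Analysis

### 3.1 Steady-state solution

Let $Z_i$ solve $\mathcal L_iZ_i=0$ with $Z_i(0)=0$ and $Z_i'(0)=1$. The characteristic roots have opposite signs, so $Z_i'>0$ on $\mathbb R$. The function
$$\Psi_i(y)=-\bar h_ir\int_0^yZ_i(y')\,dy'\le0\tag{8}$$
solves $\mathcal L_i\Psi_i+f_i=0$ with $\Psi_i(0)=\Psi_i'(0)=0$. The steady state with interface $\sigma\in[0,L)$ and nozzle flux $q\ge q_{\rm m}^*$, computed in another form in [1], is
$$V_{\sigma,q}(x)=\Psi_i(x-\sigma)+K(\sigma,q)Z_i(x-\sigma),\qquad K(\sigma,q)=\frac{q+\bar h_{\rm l}rZ_{\rm l}(L-\sigma)}{Z_{\rm l}'(L-\sigma)}>0.\tag{9}$$
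We write $V_\sigma=V_{\sigma,q_{\rm m}^*}$. We fix a setpoint $s_{\rm r}$ and a position $\bar s$ that the interface must not reach.

**Assumption 2.** $0<s_{\rm r}<\bar s<L$ and $\bar h_{\rm l}\,r\,e^{-b(L-\bar s)/\alpha_{\rm l}}\le\bar h_{\rm s}\,r$.

The last inequality is automatic if $r=0$ or $\bar h_{\rm l}\le\bar h_{\rm s}$. Assumptions 1 and 2 are in force through Section 6.

**Lemma 1.** *We have $V_{\sigma,q}'>0$ on $[0,L)$. For $0\le\sigma\le\bar s$, the function $p_\sigma=-\partial_\sigma V_\sigma$ is positive on $[0,L]$.*

*Proof.* With $y=x-\sigma$, we have $V_{\sigma,q}'=Z_i'\,(K-\bar h_irZ_i/Z_i')$. This is positive in the solid, where $Z_{\rm s}\le0$. The Wronskian identity gives $(Z_{\rm l}/Z_{\rm l}')'=e^{by/\alpha_{\rm l}}/(Z_{\rm l}')^2>0$. By (9), the slope is therefore also positive for $0\le y<L-\sigma$.

For $y\ge0$ we have $\alpha_{\rm l}Z_{\rm l}''\ge bZ_{\rm l}'>0$, hence $Z_{\rm l}'\ge e^{by/\alpha_{\rm l}}$. Evaluating at $y=L-\sigma$ gives
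$$\partial_\sigma K=\frac{q_{\rm m}^*Z_{\rm l}''-\bar h_{\rm l}re^{by/\alpha_{\rm l}}}{(Z_{\rm l}')^2}\ge-\bar h_{\rm l}re^{-b(L-\sigma)/\alpha_{\rm l}}\ge-\bar h_{\rm s}r .$$
Moreover,
$$p_\sigma=V_\sigma'-(\partial_\sigma K)Z_i=KZ_i'-(\bar h_ir+\partial_\sigma K)Z_i.\tag{10}$$
Thus $p_\sigma>0$ in the solid. In the melt, $p_\sigma'(L)=0$ and
$$(e^{-bx/\alpha_{\rm l}}p_\sigma')'=(h_{\rm l}/\alpha_{\rm l})e^{-bx/\alpha_{\rm l}}p_\sigma .$$
Integrating backward from $L$ shows that a nonzero solution never vanishes. Since $p_\sigma(\sigma)=K$, it is positive. ∎

### 3.2 Inlet characteristic

Put $V=V_{s_{\rm r}}$, $v^*=V(0)$ and $\underline v=V_{\bar s}(0)$. By Lemma 1, the relation
$$Q(V_\sigma(0))=V_\sigma'(0),\qquad 0\le\sigma\le\bar s,$$
defines a smooth function $Q$ on $[\underline v,0]$. It gives the steady cooling flux as a function of the inlet value.

Write $\Psi=\Psi_{\rm s}$. If $r>0$, then $\Psi$ maps $(-\infty,0]$ increasingly onto itself, and we define $P$ by
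$$P(\Psi(y))=\Psi'(y),\qquad y\le0 .$$
This is the slope of a steady solid that reaches the melting point tangentially. If $r=0$, set $P=0$.

**Lemma 2.** *There is a smooth function $G:(-\infty,0)\to\mathbb R$ with the following properties.*

1. *$G(w)\to+\infty$ as $w\to0-$, and $\inf_{[\underline v,0)}(G-P)>0$.*
2. *On $[\underline v,0)$, $G(w)-Q(w)$ has the sign of $w-v^*$.*
3. *Near $v^*$, $G$ is affine with a slope $\gamma>Q'(v^*)$.*

*Proof.* We first show that $Q>P$. For $r=0$ this follows from Lemma 1. For $r>0$, the function $V_\sigma'-P(V_\sigma)$ equals $K>0$ at $x=\sigma$. If it vanished in the solid, ODE uniqueness would make the solid formula for $V_\sigma$ a translate of $\Psi$. This is impossible, because that formula changes sign at $\sigma$ and $\Psi\le0$.

Choose $0<\kappa<\min(Q-P)$ and put $G_0(w)=Q(w)+\kappa(v^*/w-1)$. Then $G_0$ has properties 1 and 2, and $\gamma:=G_0'(v^*)>Q'(v^*)$. Near $v^*$, the tangent line of $G_0$ satisfies the same inequalities. A convex combination of the two by a smooth cutoff has all three properties. Extend it smoothly below $\underline v$. ∎

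The control law has the form
$$q_{\rm f}(t)=-G(Y(t))-u(t),\tag{11}$$
where $u\in C^1$ is a small correction. We use the norm $\|u\|_{C^1}=\max\{\sup|u|,\sup|\dot u|\}$. Lemmas 1 and 2 give a constant $c_0>0$ such that, for $0<\sigma\le\bar s$,
$$\operatorname{sign}(s_{\rm r}-\sigma)\,\big(G(V_\sigma(0))-V_\sigma'(0)\big)\ge c_0|\sigma-s_{\rm r}|.\tag{12}$$

## 4 Estimator Design

Fix any $t_*>0$, which will be the period of the controller. From now on, $C$ and $c$ denote positive constants that depend only on the plant, $s_{\rm r}$, $\bar s$, $G$, $t_*$ and fixed cutoff functions.

### 4.1 Reference error system

Let $V^i$ be the formula (9) for $V$ in phase $i$, regarded as a function on $\mathbb R$. As in [1], but including the melt, we measure the error by
$$\Phi(t)=\|v-V^{\rm s}\|_{H^1(0,s(t))}+\|v-V^{\rm l}\|_{H^1(s(t),L)}+|s(t)-s_{\rm r}|.$$
Take $s_\flat=s_{\rm r}$ in (6), write $K=K(s_{\rm r},q_{\rm m}^*)$, and define, for small $X$,
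$$z=U-V-X\zeta V'.\tag{13}$$
Since $V'$ is continuous, $z\in H^1(0,L)$. Also $z(s_{\rm r},t)=-KX(t)$ and $z(0,t)=Y(t)-v^*$. Put $\mu=\ell/K$ and $\nu=[V'']/K$. Under (11), and while $z$ is small,
$$\begin{gathered}z_t=\mathcal Lz+F,\qquad z_y(0,t)=\gamma z(0,t)+u(t),\qquad z_y(L,t)=0,\\ \mu\tfrac{d}{dt}z(s_{\rm r},t)=[z_y]-\nu z(s_{\rm r},t).\end{gathered}\tag{14}$$
The last equation is exact, because $[U_y]=[z_y]+X[V'']$.

To identify $F$, write $z=D+E$ in each phase, with
$$D=U-V^i(y+X\zeta),\qquad E=V^i(y+X\zeta)-V^i-X\zeta(V^i)' .$$
Then $D_t=\mathcal LD+\mathcal N[X]D$, $\|E\|_{C^2}\le CX^2$ and $|E_t|\le C|X\dot X|$. Hence $F=\mathcal N[X]D+E_t-\mathcal LE$ satisfies
$$\|F\|_{L^2}\le C\|z\|_{H^1}\big(\|z\|_{H^1}+\|z_{yy}\|_{L^2}+|\dot X|\big).\tag{15}$$
Second derivatives are always taken within each phase. The same decomposition shows that $\Phi$ and $\|z\|_{H^1}$ are equivalent for small $X$.

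Let $\omega(y)=\exp(-\int_0^yb/\alpha)$, where $\alpha$ is piecewise constant. Define
$$\langle z,\varphi\rangle=\int_0^L\frac\omega\alpha z\varphi\,dy+\mu\,(\omega z\varphi)(s_{\rm r}),$$
$$\mathfrak a(z,\varphi)=\int_0^L\omega\Big(z'\varphi'+\frac h\alpha z\varphi\Big)dy+\gamma z(0)\varphi(0)+\nu\,(\omega z\varphi)(s_{\rm r}).$$
Integration by parts turns (14) into
$$\frac d{dt}\langle z,\varphi\rangle+\mathfrak a(z,\varphi)=-u\,\varphi(0)+\int_0^L\frac\omega\alpha F\varphi\,dy,\qquad\varphi\in H^1(0,L).\tag{16}$$
The space $H^1(0,L)$ embeds densely and compactly in $L^2(0,L)\times\mathbb R$ with this inner product. The symmetric form $\mathfrak a+C\langle\cdot,\cdot\rangle$ is coercive on $H^1$. So $\mathfrak a$ has an orthonormal basis of eigenfunctions $\varphi_n$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$.

**Lemma 3.** *For all $n\ge1$,*
$$\lambda_n\ge cn^2,\qquad|\varphi_n(0)|\ge c\lambda_n^{-1},\qquad\lambda_{n+1}-\lambda_n\ge c\lambda_{n+1}^{-3/2}.$$

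*Proof.* Let $\psi_\lambda$ be the continuous solution of
$$\mathcal L\psi=-\lambda\psi,\qquad\psi(0)=1,\qquad\psi'(0)=\gamma,\qquad[\psi']=(\nu-\mu\lambda)\psi(s_{\rm r}).$$
ODE uniqueness gives $\varphi_n=\varphi_n(0)\psi_{\lambda_n}$. Thus $\varphi_n(0)\ne0$ and the eigenvalues are simple. We may take $\varphi_1\ge0$, since $|\varphi_1|$ also minimizes the Rayleigh quotient.

By (10), $p=p_{s_{\rm r}}$ satisfies $\mathcal Lp=0$, $p'(L)=0$ and $[p']=[V'']=\nu p(s_{\rm r})$. The definition of $Q$ gives $p'(0)=Q'(v^*)p(0)$. Therefore
$$\lambda_1\langle p,\varphi_1\rangle=\mathfrak a(p,\varphi_1)=(\gamma-Q'(v^*))\,p(0)\varphi_1(0)>0 .$$
Hence $\lambda_1>0$ and $\mathfrak a$ is coercive. A function that vanishes at $s_{\rm r}$ and at the points $jL/n$, $1\le j\le n$, satisfies $\langle z,z\rangle\le Cn^{-2}\mathfrak a(z,z)$. The min–max principle gives $\lambda_{n+2}\ge cn^2$, and the first bound follows.

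In each phase, $\psi_\lambda$ is $e^{by/2\alpha}$ times a combination of $\cos(\chi y)$ and $\sin(\chi y)/\chi$. Here $y$ is measured from the left end of the phase, and $\chi^2=(\lambda-h)/\alpha-b^2/4\alpha^2$. For $\lambda\ge\lambda_1$, these two functions and their $\lambda$-derivatives are bounded. Their coefficients, and the $\lambda$-derivatives of the coefficients, are $O(1)$ in the solid and $O(\lambda)$ in the melt. Thus
$$\sup_y\big(|\psi_\lambda|+|\partial_\lambda\psi_\lambda|\big)\le C\lambda ,$$
which gives the second bound.

Finally, $1=\psi_{\lambda_n}(0)^2\le C\mathfrak a(\psi_{\lambda_n},\psi_{\lambda_n})=C\lambda_n\langle\psi_{\lambda_n},\psi_{\lambda_n}\rangle$. By orthogonality, $g=\psi_{\lambda_{n+1}}-\psi_{\lambda_n}$ satisfies
$$c\lambda_{n+1}^{-1}\le\langle g,g\rangle\le C\lambda_{n+1}^2(\lambda_{n+1}-\lambda_n)^2 .$$
This is the third bound. ∎

We use the norm given by $\|z\|^2=\mathfrak a(z,z)=\sum_n\lambda_n\langle z,\varphi_n\rangle^2$. It is equivalent to the $H^1$ norm.

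**Lemma 4.** *Let $I=[a,a']$ have length at most $t_*$, and put $m=\|z(a)\|+\|u\|_{C^1(I)}$. Let $z^{\rm lin}$ solve (14) with $F=0$, input $u$ and initial value $z(a)$. Then $\sup_I\|z^{\rm lin}\|\le Cm$. There is $\rho_0>0$ such that, if $m\le\rho_0$, any solution of (2)–(4), (11) on $I$ satisfies*
$$\sup_I\|z\|\le Cm,\qquad\sup_I\|z-z^{\rm lin}\|\le Cm^2.\tag{17}$$

*Proof.* Testing the Galerkin approximations of (16) with $z_t$ gives
$$\langle z_t,z_t\rangle+\frac d{dt}\Big(\tfrac12\|z\|^2+u\,z(0,t)\Big)=\dot u\,z(0,t)+\int_0^L\frac\omega\alpha Fz_t\,dy .$$
Integrate, apply Young's inequality, and recover $z_{yy}$ from the equation. With $X=-z(s_{\rm r},\cdot)/K$, this yields
$$\mathcal Z(t):=\sup_{[a,t]}\|z\|+\|z_{yy}\|_{L^2(a,t;L^2)}+\|\dot X\|_{L^2(a,t)}\le C\big(m+\|F\|_{L^2(a,t;L^2)}\big).$$
For $F=0$ this is the first claim. For the nonlinear solution, (15) gives $\mathcal Z\le Cm+C\mathcal Z^2$ as long as $\mathcal Z$ is small. Since $\mathcal Z$ is continuous and $\mathcal Z(a)\le m$, we get $\mathcal Z\le 2Cm$ on $I$ when $m$ is small. The linear estimate applied to $z-z^{\rm lin}$ completes the proof. ∎

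### 4.2 Modal estimator

Given $\Lambda\ge\max\{\lambda_1,2\}$, let $N$ be the number of eigenvalues not exceeding $\Lambda$. Put $\xi_n=e^{-\lambda_n/\Lambda}$, and define $c_{nj}$ by
$$\sum_{j=0}^{N-1}c_{nj}\xi^j=\prod_{m\le N,\ m\ne n}\frac{\xi-\xi_m}{\xi_n-\xi_m},\qquad 1\le n\le N.$$
Starting at a time $t^\circ$, the estimator takes $N$ samples and forms
$$y_j=Y(t^\circ+j/\Lambda)-v^*,\qquad\hat A_n=\frac1{\varphi_n(0)}\sum_{j=0}^{N-1}c_{nj}y_j.\tag{18}$$
We have $\sum_jc_{nj}\xi_m^j=1$ for $m=n$, and the sum is zero for the other $m\le N$. So if $y_j=\sum_{n\le N}A_n\varphi_n(0)\xi_n^j$, then $\hat A_n=A_n$. The estimator is thus exact on the first $N$ modes of the free linear system.

## 5 Control Design of the Inlet Flux

### 5.1 Cancellation of the estimated modes

Fix a nonnegative $\beta\in C_c^\infty(0,1)$ with integral one, and put $\beta_n=\Lambda^{-1}\int_0^1\beta(\vartheta)\xi_n^{1-\vartheta}d\vartheta$. Define
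$$\hat u(t)=\sum_{j=0}^{N-1}u_j\,\beta\big(\Lambda(t-t^\circ)-(2N-1-j)\big),\qquad u_j=\sum_{n=1}^Nc_{nj}\frac{\xi_n^{2N}\hat A_n}{\varphi_n(0)\beta_n}.\tag{19}$$
This signal is supported in $(t^\circ+N/\Lambda,\,t^\circ+2N/\Lambda)$, so it starts after the last sample.

Let $A_n=\langle z^{\rm lin}(t^\circ),\varphi_n\rangle$. By (16), the input $\hat u$ gives, for $n\le N$,
$$\langle z^{\rm lin}(t^\circ+2N/\Lambda),\varphi_n\rangle=\xi_n^{2N}A_n-\varphi_n(0)\beta_n\sum_ju_j\xi_n^j=\xi_n^{2N}(A_n-\hat A_n).\tag{20}$$
By Lemma 3, $N\le C\sqrt\Lambda$, and the nodes $\xi_n\in[e^{-1},1]$ are at least $c\Lambda^{-5/2}$ apart. Hence $\sum_j|c_{nj}|\le(C\Lambda^{5/2})^N$. Both $|\varphi_n(0)|$ and $\beta_n$ are at least $c/\Lambda$. The linear map from the samples to $\hat u$ therefore satisfies
$$\|\hat u\|_{C^1}\le\Gamma\max_j|y_j|,\qquad\Gamma=\exp(C\sqrt\Lambda\log\Lambda).\tag{21}$$

### 5.2 Periodic schedule

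For a large design parameter $\Lambda_0$ and $k\ge0$, set
$$\Lambda_k=2^k\Lambda_0,\quad\tau_k=\Lambda_k^{-1/4},\quad M_k=e^{\Lambda_k^{3/5}},\quad\delta_k=e^{-\Lambda_k^{2/3}},\quad\varepsilon_k=M_k\delta_k,\quad a_k=\sum_{j<k}\tau_j .$$
When $\Lambda_0$ is large, $\varepsilon_k$ decreases to zero, $a_\infty<t_*$, and $2N/\Lambda_k\le\tau_k/3$ for the number $N$ associated with $\Lambda_k$.

On the window $[a_k,a_{k+1}]$, compute (18) and (19) with $\Lambda=\Lambda_k$ and $t^\circ=a_k+\tau_k/3$, and apply
$$u=\theta\hat u,\qquad\theta=\min\{1,\varepsilon_k/\|\hat u\|_{C^1}\}.\tag{22}$$
We take $\theta=1$ if $\hat u=0$. Set $u=0$ on $[a_\infty,t_*]$, and repeat the procedure with period $t_*$.

Whatever the samples are, $u$ and $\dot u$ tend to zero at $a_\infty$. Thus $u\in C^1[0,\infty)$ and $\|u\|_{C^1}\le\varepsilon_0$.

## 6 Theoretical Analysis of the Closed Loop

**Assumption 3.** We have $0<s_0<L$. The profile $v_0$ is continuous, is $C^2$ on $[0,s_0]$ and on $[s_0,L]$, and satisfies:

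- (i) $v_0<0$ on $[0,s_0)$, $v_0'(s_0-)>0$, and $v_0\ge0$ on $[s_0,L]$;
- (ii) $v_0>V_{\bar s}$ on $[0,L]$;
- (iii) $v_0'(x)\ge P(v_0(x))$ at every $x<s_0$ where $v_0(x)>\Psi(x-\bar s)$.

Condition (iii) is empty when $r=0$. No compatibility with the control law is required. Let $R$ be any number with
$$\|v_0\|_{H^1}+\frac1{|v_0(0)|}+\frac1{\min(v_0-V_{\bar s})}\le R .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $t_*>0$, and fix a sufficiently large $\Lambda_0$, independently of the initial state. For every initial state satisfying Assumption 3, the plant (2)–(4) with the estimator (18) and the control law (11), (19), (22) has a unique solution on $[0,\infty)$. It has the following properties.*

*(a) For all $t>0$, the solution is classical and strictly valid, $0<s(t)<\bar s$, and $q_{\rm f}(t)<0$.*

*(b) There is a finite time $t_{\rm f}$ such that*
$$v(\cdot,t)=V,\qquad s(t)=s_{\rm r},\qquad q_{\rm f}(t)=-V'(0)\qquad\text{for all }t\ge t_{\rm f}.$$
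*If $\Phi(0)\le c\delta_0$, one can take $t_{\rm f}=t_*$.*

*(c) For every $d>0$ there is $\hat M$ such that $\Phi(t)\le\hat M\,\Phi(0)e^{-dt}$ for all $t\ge0$.*

*The numbers $t_{\rm f}$ and $\hat M$ depend on the initial state only through $R$.*

In Sections 6.1 and 6.2, $u$ is an arbitrary signal with $\|u\|_{C^1}\le\varepsilon$, where $0<\varepsilon\le\varepsilon_*$. The constant $\varepsilon_*$ is independent of the initial state and will be reduced finitely many times. To begin with, we require
$$\varepsilon_*<\min\Big\{1,\ \inf_{[\underline v,0)}(G-P),\ \frac{c_0s_{\rm r}}4,\ \frac{c_0(\bar s-s_{\rm r})}2\Big\}.\tag{23}$$
Section 6.3 then uses the particular signal (22).

### 6.1 Model validity condition

We use the strong maximum principle and Hopf's lemma [15, Ch. 3]. We also use the linear theory of parabolic equations on a rectangle, with a homogeneous Dirichlet condition at one end and a Neumann condition at the other [16, Ch. IV], [17].

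Specifically, let $p\in\{2,\frac52,4\}$ and let the leading coefficient be continuous. A source in $L^p$, an initial value in $W_p^{2-2/p}$ and Neumann data in $W_p^{1/2-1/(2p)}$ give a unique solution in $W_p^{2,1}$, with the corresponding estimate. The initial value must satisfy the Dirichlet condition, and for $p=4$ also the Neumann condition. For Hölder coefficients and data, the Schauder estimates hold up to the lateral boundary at positive times.

**Lemma 5.** *The system (2)–(4), (11) has a unique maximal solution with $Y<0$, on an interval $[0,t_{\max})$. If*
$$\|v\|_{H^1}+\frac1{|Y|}+\frac1s+\frac1{L-s}\tag{24}$$
*stays bounded, then $t_{\max}=\infty$. For $t>0$, $v$ is $C^{2,1}$ up to the boundary of each phase. Moreover, $s\in C^1$, and in each phase $v_x$ is continuous up to $(s_0,0)$.*

*Proof.* Use (6) with $s_\flat=s_0$. Let $U^\circ$ solve the linear problem with $\mathcal N=0$ and inlet slope $G(v_0(0))+u$. We seek $U=U^\circ+W$, where $W(\cdot,0)=0$ and $W$ lies in the unit ball of $W_2^{2,1}$ on $[0,T]$. Define $X=-\ell^{-1}\int_0^t[U_y]$. For zero initial values, the linear and trace estimates are uniform in $T\le1$.

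Agmon's inequality bounds $U_y$ in $L^4_tL^\infty_y\cap L^\infty_tL^2_y$. Hence $\|\dot X\|_{L^2}=O(T^{1/4})$ and $\|X\|_\infty=O(T^{3/4})$, with the same factors for differences. By (7), the map $W\mapsto\mathcal N[X]U\in L^2$ has size and Lipschitz constant $O(T^{1/4})$.

The trace $U(0,\cdot)$ is bounded in $H^{3/4}\subset C^{1/4}$, so it stays near $v_0(0)$. The function $G(U(0,\cdot))-G(v_0(0))$ vanishes at $t=0$, and as an element of $H^{3/4}$ it is bounded and Lipschitz in $W$. In $H^{1/4}$ its size and Lipschitz constant are therefore $O(T^{1/2})$.

The contraction principle now gives existence and uniqueness, for a time that depends only on a bound for (24). This step uses only $H^1$ data, so it also gives the continuation criterion.

For regularity, note that
$$\iint|\dot XU_y|^3\le C\int\|U_y\|_\infty^4\|U_y\|_{L^2}^2\,dt<\infty .$$
Multiply $U$ by a cutoff that vanishes near the corners $(0,0)$ and $(L,0)$, and treat all lower-order terms as a source. The Neumann data lie in $H^{3/4}$, which suffices for $p\le4$. The estimate with $p=\frac52$ gives $U_y\in L^{15}$ and $\dot X\in L^{10}$. The source is then in $L^4$. The estimate with $p=4$ makes $U_y$ and $\dot X$ Hölder continuous away from those corners. Since $u\in C^1$, the Schauder estimates give the remaining claims. ∎

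The conditions on the melt in (5) hold throughout $(0,t_{\max})$. Indeed, $f_{\rm l}$, $q_{\rm m}^*$ and the initial melt profile are nonnegative, so $v\ge0$ there. By Assumption 1, $v$ cannot vanish identically in the melt on a time interval. The strong maximum principle and Hopf's lemma give $v>0$ on $(s,L]$ and $v_x(s+,t)>0$. At the interface, Hopf's lemma is applied in the coordinate $x-s(t)$.

The conditions on the solid hold for small $t$, by Assumption 3(i) and Lemma 5. Let $(0,t_{\rm v})$ be the maximal interval of strict validity. We first obtain bounds on this interval, and then show that it is unbounded.

For small $|\eta|$, let $B^\eta_{\sigma,q}$ be the solution of
$$\mathcal L_iB+f_i=-\eta,\qquad B(\sigma)=0,\qquad B'(L)=q+\eta,\qquad B'(\sigma-)-B'(\sigma+)=\eta .$$
It is found as in (9). For $(\sigma,q)$ in a compact set, it differs from $V_{\sigma,q}$ by $O(\eta)$ in $C^1$ of each phase. By Lemma 1, it then has the sign of $x-\sigma$.

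**Lemma 6.** *Let $(\sigma(\vartheta),q(\vartheta))$, $\vartheta\ge0$, be a smooth path in $(0,L)\times[q_{\rm m}^*,\infty)$ that is constant for $\vartheta\ge1$. Put*
$$\Delta=G(V_{\sigma,q}(0))-V_{\sigma,q}'(0),\qquad B(\cdot,t)=B^\eta_{\sigma(\eta^2t),\,q(\eta^2t)} .$$

1. *If $\Delta>\varepsilon$ along the path and $v_0<V_{\sigma(0),q(0)}$, then $v<B$ for $t<t_{\rm v}$ and all small $\eta>0$.*
2. *If $q\equiv q_{\rm m}^*$, $\Delta<-\varepsilon$ along the path and $v_0>V_{\sigma(0)}$, then $v>B$ for $t<t_{\rm v}$ and all small $\eta<0$.*

*The required smallness of $|\eta|$ depends on $v_0$ only through a lower bound for the initial gap.*

*Proof.* In case 1, $v<B$ at $t=0$ for small $\eta$. Suppose that $v$ first touches $B$ at $(x,t)$, with $0<t<t_{\rm v}$. The sign of the common value determines the phase for both functions. There are four possibilities.

- If $x$ is interior to a phase, then $(\partial_t-\mathcal L)(B-v)\le0$ there. But this quantity equals $B_t+\eta=\eta+O(\eta^2)>0$.
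- If $x=L$, then $B_x\le v_x=q_{\rm m}^*$. But $B_x=q+\eta$.
- If $x=0$, then $B_x\ge v_x\ge G(B)-\varepsilon$. For small $\eta$ this contradicts $\Delta>\varepsilon$.
- If $x=s(t)=\sigma$, comparison of the one-sided slopes gives $\ell\dot s\ge\eta$. But $s>\sigma$ at earlier times, so $\dot s\le\frac d{dt}\sigma(\eta^2t)=O(\eta^2)$.

Each is a contradiction. Case 2 follows by reversing the inequalities. ∎

**Lemma 7.** *There are a constant $C_R$, depending on $R$, and a time $t_1(R,\varepsilon)$ such that, for $t<t_{\rm v}$,*
$$V_{\bar s}\le v\le C_R,\qquad Y\le-1/C_R,\qquad1/C_R\le s<\bar s,\tag{25}$$
$$\|v-V\|_\infty+|s-s_{\rm r}|\le C\varepsilon\qquad\text{if }t\ge t_1.\tag{26}$$

*Proof.* Put $\delta=2\varepsilon/c_0$. By (12) and (23), case 2 of Lemma 6 applies to the constant path $\sigma=\bar s$. It gives $s<\bar s$ and, as $\eta\to0$, $v\ge V_{\bar s}$. It also applies to a path that decreases from $\bar s$ to $s_{\rm r}+\delta$.

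For the upper barrier, let $x_0=1/(4R^4)$. Since $|v_0(x)-v_0(0)|\le R\sqrt x$, we have $x_0<s_0$ and $v_0\le-1/(2R)$ on $[0,x_0]$. In the melt, (9) gives
$$V_{\sigma,q}(x)\ge(q-q_{\rm m}^*)\,\frac{Z_{\rm l}(x-\sigma)}{Z_{\rm l}'(L-\sigma)} .$$
So there is $q_0=q_0(R)$ such that $V_{\sigma,q_0}\ge v_0+1$ on $[x_0,L]$ for all $\sigma\le x_0/2$.

As $\sigma\to0$, $V_{\sigma,q}(0)\to0-$ while $V_{\sigma,q}'(0)$ stays bounded, uniformly for $q_{\rm m}^*\le q\le q_0$. Because $G(0-)=+\infty$, we can choose $0<\sigma_0(R)\le\frac12\min\{x_0,s_{\rm r}\}$ such that $V_{\sigma_0,q}(0)\ge-1/(4R)$ and $\Delta>1$ for all these $q$. Since $V_{\sigma_0,q_0}$ is increasing, it exceeds $v_0$ by at least $\min\{1,1/(4R)\}$.

By (12), case 1 of Lemma 6 applies to a smooth parametrization of the path
$$(\sigma_0,q_0)\to(\sigma_0,q_{\rm m}^*)\to(s_{\rm r}-\delta,q_{\rm m}^*).$$
This gives the rest of (25). Take $|\eta|\le\varepsilon$ for both moving barriers. For $t\ge\eta^{-2}$ they are within $C\varepsilon$ of $V$, and their zeros are $s_{\rm r}\pm\delta$. This proves (26). ∎

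By (23) and (25), for $0<t<t_{\rm v}$, and also at $t_{\rm v}$ if $t_{\rm v}<t_{\max}$,
$$-q_{\rm f}(t)=v_x(0,t)>P(v(0,t))\ge0.\tag{27}$$
When $r>0$ the barrel heats the solid, so the maximum principle alone does not prevent superheating. The next proof shows that (27) does.

**Lemma 8.** $t_{\rm v}=t_{\max}$.

*Proof.* Suppose that $t_{\rm v}<t_{\max}$. It suffices to prove the conditions on the solid in (5) at $t_{\rm v}$, because they then persist by continuity. If $r=0$, they follow from $Y<0$, the strong maximum principle and Hopf's lemma.

Let $r>0$. In the solid, for $t<t_{\rm v}$, define
$$S(x,t)=x-\Psi^{-1}(v(x,t)),\qquad\hat S=\min\{S,\bar s\}.$$
Thus $v=\Psi(x-S)$, and $S$ is the position where the translate of $\Psi$ through $(x,v)$ reaches the melting point. We have $S(s(t),t)=s(t)$ and $S_x=1-v_x/P(v)$.

*Step 1: $\hat S$ is nonincreasing in $x$.* This holds at $t=0$ by Assumption 3(iii). If it fails later, there are $t'<t_{\rm v}$ and $\eta>0$ such that
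$$\hat S(x_2,t)-\hat S(x_1,t)-\eta t$$
has a positive maximum over $0\le x_1\le x_2\le s(t)$, $0\le t\le t'$. At a maximum point, $t>0$, $x_1<x_2$ and $S(x_1,t)<\bar s$. We may choose $x_2$ to maximize $S(\cdot,t)$ on $[x_1,s(t)]$. Then $x_1$ minimizes $S(\cdot,t)$ on $[0,x_2]$.

By (27), $S_x(0,t)<0$, so $x_1>0$. Since $v_x(s-,t)>0$ and $P(0)=0$, we also have $S_x<0$ just to the left of the interface. So $x_2<s(t)$, and both points are interior extrema of $S(\cdot,t)$.

The function $v(\cdot,t)-\Psi(\cdot-S(x_1,t))$ therefore has a local maximum, equal to zero, at $x_1$. There
$$v_t=\mathcal L_{\rm s}v+f_{\rm s}\le\mathcal L_{\rm s}\Psi+f_{\rm s}=0 .$$
Since $v_t=-P(v)S_t$, we get $S_t(x_1,t)\ge0$. In the same way, $S_t(x_2,t)\le0$.

The map $\min\{\cdot,\bar s\}$ is nondecreasing and Lipschitz. Replacing $t$ by $t-\tau$ thus raises the maximized quantity by at least $\eta\tau-o(\tau)$ as $\tau\downarrow0$. This is a contradiction.

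*Step 2: strict validity at $t_{\rm v}$.* Step 1 and $s<\bar s$ give $S\ge s(t)$. By continuity,
$$v(x,t)\le\Psi(x-s(t)),\qquad0\le x\le s(t),\quad t\le t_{\rm v}.\tag{28}$$
Put $\sigma=s(t_{\rm v})$. Then $v(\cdot,t_{\rm v})<0$ on $[0,\sigma)$, and $v_x(\sigma-,t_{\rm v})\ge0$.

Suppose that this slope is zero. The slope in the melt is positive, so $\dot s(t_{\rm v})<0$. Hence $s(t)\ge\sigma$ on some interval $[t_{\rm v}-\tau,t_{\rm v}]$. By (28), $W=v-\Psi(\cdot-\sigma)$ is a nonpositive solution of $W_t=\mathcal L_{\rm s}W$ on $[0,\sigma]\times[t_{\rm v}-\tau,t_{\rm v}]$.

At $(\sigma,t_{\rm v})$ we have $W=W_x=0$. Hopf's lemma and the strong maximum principle force $W(\cdot,t_{\rm v})\equiv0$. Then $v_x(0,t_{\rm v})=P(v(0,t_{\rm v}))$, contrary to (27). ∎

### 6.2 Approach to the steady state

**Proposition 1.** *There are constants $\varepsilon_*>0$ and $C_1\ge1$ with the following property. Let Assumption 3 hold, and let $\|u\|_{C^1}\le\varepsilon$ with $0<\varepsilon\le\varepsilon_*$. Then the solution of (2)–(4), (11) is global and satisfies part (a) of Theorem 1. The function $\Phi$ is bounded in terms of $R$, and there is a time $t_2(R,\varepsilon)$ such that*
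$$\|z(t)\|\le C_1\sqrt\varepsilon\qquad\text{for }t\ge t_2.$$

*Proof.* In this proof, $C'$ and $c'$ may also depend on bounds for $|v|$ and $|G(Y)|$. Integrals in $x$ are taken over both phases. Multiplying (2) by $v/\alpha$ and using $v(s,t)=0$ gives
$$\frac d{dt}\int\frac{v^2}{2\alpha}\le-\frac12\int v_x^2+C'.\tag{29}$$
Let $w_\pm=v_x(s\pm,t)>0$ and
$$\mathcal E=\frac12\int v_x^2-q_{\rm m}^*v(L,t)+\int_{v^*}^{Y}G(w)\,dw+uY .$$
We have $v_t(s\pm,t)=-\dot sw_\pm$ and $w_--w_+=\ell\dot s$. Integration by parts gives
$$\dot{\mathcal E}=-\int v_{xx}v_t-\frac\ell2\dot s^2(w_-+w_+)+\dot uY\le-c\int v_{xx}^2+C\int v_x^2+C'.\tag{30}$$
Let $\mathcal H$ be $\mathcal E$ plus a large fixed multiple of $\int v^2/2\alpha$. By (29) and (30),
$$\Big|\mathcal H-\frac12\int v_x^2\Big|\le C',\qquad\dot{\mathcal H}+c'\mathcal H+c'\int v_{xx}^2\le C'.\tag{31}$$
Together with (25), this bounds (24) and $\Phi$ in terms of $R$. Lemmas 5 and 8 give $t_{\rm v}=t_{\max}=\infty$, and (27) gives $q_{\rm f}<0$.

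For $t\ge t_1$ and small $\varepsilon_*$, (26) makes the constants in (31) independent of $R$ and $\varepsilon$. After a further time depending on $R$, we then have $|\mathcal H|\le C$. By (31), every later interval $[t-t_*,t]$ contains a time $t'$ at which $v$ is bounded by $C$ in $H^2$ of each phase.

The same bound holds for $z(t')$, while (26) gives $\|z(t')\|_\infty\le C\varepsilon$. Interpolation in each phase yields $\|z(t')\|\le C\sqrt\varepsilon$. For small $\varepsilon_*$, Lemma 4 on $[t',t]$ gives $\|z(t)\|\le C_1\sqrt\varepsilon$. ∎

### 6.3 Stability analysis

Put $\rho=C_1\sqrt{\varepsilon_0}$. Take $\Lambda_0$ so large that $\varepsilon_0\le\varepsilon_*$ and $2\rho+\varepsilon_0\le\rho_0$. Then $\rho\ge\delta_0$.

The closed-loop solution is built window by window. At each stage, apply Proposition 1 to the input constructed so far, continued by zero. The resulting samples determine the next pulses. By uniqueness, those pulses do not change earlier samples. The complete input on the period is $C^1$ with norm at most $\varepsilon_0$, so Proposition 1 applies to it as well. Repeating over the periods proves existence, uniqueness and part (a).

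**Lemma 9.** *Let $\Lambda_0$ be large, and put $e_k=\|z(a_k)\|$, with time measured from the start of any period. If $e_k\le\rho$, then on window $k$,*
$$\|\hat u\|_{C^1}\le M_ke_k,\qquad e_{k+1}\le(1-\theta)e_k+M_k(\delta_k+e_k)e_k.\tag{32}$$

*Proof.* Write $\Lambda=\Lambda_k$ and $\tau=\tau_k$. For large $\Lambda_0$, we have $e^{-\Lambda\tau/3}\le\delta_k$ and $C\Gamma^2\le M_k$ for all $k$.

No input acts in the window until after the last sample. Put
$$A_n=e^{-\lambda_n\tau/3}\langle z(a_k),\varphi_n\rangle,\qquad y_j^\circ=\sum_{n\le N}A_n\varphi_n(0)\xi_n^j .$$
The linear modes above $\Lambda$ decay by at least the factor $e^{-\Lambda\tau/3}$ before the first sample. Lemma 4 therefore gives
$$|y_j|+|y_j^\circ|\le Ce_k,\qquad|y_j-y_j^\circ|\le C(\delta_k+e_k)e_k .$$
With (21), this gives $\|\hat u\|_{C^1}\le C\Gamma e_k$ and the first claim.

Let $u^\circ$ be the signal computed from the values $y_j^\circ$. By (20), under the input $u^\circ$ the first $N$ modes of the linear solution vanish at $a_k+2\tau/3$. Its norm at that time is at most $C\Gamma e_k$. Its norm at $a_{k+1}$ is thus at most $C\Gamma\delta_ke_k$. Replacing $u^\circ$ by $\hat u$ changes the linear solution by at most $C\Gamma(\delta_k+e_k)e_k$.

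The linear solution with input $\theta\hat u$ is a convex combination of those with inputs $0$ and $\hat u$. The first has norm at most $e_k$ and weight $1-\theta$. Finally, (17) bounds the nonlinear error by $C\Gamma^2e_k^2$. Adding these estimates proves (32). ∎

*Proof of Theorem 1(b) and (c).* Consider a period that starts with $e_0\le\rho$.

*Case 1: $e_0\le\delta_0$.* We show by induction that $e_k\le(\delta_k/\delta_0)e_0$. If this holds for $k$, then $e_k\le\delta_k$. So $\|\hat u\|_{C^1}\le\varepsilon_k$ and $\theta=1$. By (32),
$$e_{k+1}\le2M_k\delta_ke_k\le\frac{\delta_{k+1}}{\delta_k}e_k .$$
The last inequality holds for all $k$ when $\Lambda_0$ is large, because $\delta_{k+1}=\delta_k^{2^{2/3}}$ and $2^{2/3}<2$. Hence $e_k\to0$, and $z(a_\infty)=0$ by continuity. By uniqueness, $z=0$ for the rest of the period.

*Case 2: $\delta_0<e_0\le\rho$.* As $\Lambda_0\to\infty$, the quantities $M_0(\delta_0+\rho)$, $\varepsilon_1/\delta_0$ and $\tau_0$ tend to zero. By (32), $e_1\le(1+o(1))e_0$. On $[a_1,t_*]$ the input has norm at most $\varepsilon_1\le o(1)\,e_0$. Lemma 4 gives
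$$\|z(t_*)\|\le e^{-\lambda_1(t_*-\tau_0)}e_1+C\varepsilon_1+C(e_1+\varepsilon_1)^2\le\big(e^{-\lambda_1t_*}+o(1)\big)e_0 .$$
The terms $o(1)$ are uniform in the state. We fix $\Lambda_0$ so that the right side is at most $e^{-\lambda_1t_*/2}e_0$.

By Proposition 1, every period that starts after $t_2(R,\varepsilon_0)$ has $e_0\le\rho$. After at most $1+2\log(\rho/\delta_0)/(\lambda_1t_*)$ such periods in Case 2, Case 1 occurs. Once $z=0$, all later samples vanish, so $u=0$ and $z$ stays zero. If $\Phi(0)\le c\delta_0$, Case 1 occurs in the first period. This proves (b).

In both cases $\|u\|_{C^1}\le M_0e_0$ over the period. In Case 1 this follows from $M_ke_k\le\varepsilon_ke_0/\delta_0$, and in Case 2 from $\varepsilon_0=M_0\delta_0$. Lemma 4 then bounds $\|z\|$ on the period by $CM_0e_0$. The values of $e_0$ do not increase from one period to the next. Hence $\Phi(t)\le CM_0\Phi(0)$ for all $t$ whenever $\Phi(0)\le c\rho$.

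If $\Phi(0)>c\rho$, Proposition 1 bounds $\Phi(t)/\Phi(0)$ in terms of $R$ and $\rho$. So in every case $\Phi(t)\le M'\Phi(0)$, where $M'$ depends on the initial state only through $R$. Since $\Phi$ vanishes after $t_{\rm f}$, (c) holds with $\hat M=M'e^{dt_{\rm f}}$. ∎

**Remark 1.** The static law $q_{\rm f}=-G(Y)$ already stabilizes the extruder. For $u=0$, Proposition 1 gives validity and $z(t)\to0$. Lemma 4 then gives $\|z(t+t_*)\|\le(e^{-\lambda_1t_*}+C\|z(t)\|)\|z(t)\|$ for large $t$. The error therefore decays at every rate below $\lambda_1$.

**Remark 2.** Exact arrival uses exact samples at accumulating times, and the gains in (21) are large. However, Proposition 1 holds for every signal allowed by the saturation (22). Arbitrary errors in the samples used in (18), or stopping after finitely many windows, therefore preserve validity and the ultimate bound $\|z\|\le C_1\sqrt{\varepsilon_0}$.

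## 7 Examples and Scope of the Assumptions

**Setpoint changes.** Every steady state $V_\sigma$ with $0<\sigma<\bar s$ satisfies Assumption 3. Conditions (i) and (ii) follow from Lemma 1, and (iii) from the proof of Lemma 2. The assumption still holds if the melt profile is replaced by any hotter $C^2$ profile vanishing at $\sigma$. Theorem 1 thus covers all setpoint changes within $(0,\bar s)$, in both directions, and arbitrarily hot initial melts.

**The operating range.** The polyethylene example of [1] has $r=10$ K and $q_{\rm m}^*=100$ W/m², so Assumption 1 holds. Its screw speeds are at least 2 mm/s, which gives $\alpha_{\rm l}/b<0.08$ mm. With $\bar s$ one millimeter from the nozzle of the 10 cm barrel, Assumption 2 holds for all setpoints below $\bar s$ whenever $\bar h_{\rm l}/\bar h_{\rm s}\le10^5$.

**The slope conditions.** For $r>0$, initial validity alone cannot ensure later validity. If $v_0=0$ on an interval inside the solid, then $v_t=f_{\rm s}>0$ there at $t=0$, whatever the input. Some further condition is therefore needed. We do not claim that Assumption 3 is the weakest one.

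**The unheated case.** The excluded point in Assumption 1 cannot be added.

**Proposition 2.** *Let $r=q_{\rm m}^*=0$. Suppose that $v_0<0$ on $[0,s_0)$ and $v_0=0$ on $[s_0,L]$. For any input, a valid classical solution satisfies $s(t)\ge s_0$ and never reaches the steady profile $v\equiv0$.*

*Proof.* The maximum principle gives $v\equiv0$ in the melt. Validity then gives $\ell\dot s=v_x(s-,t)\ge0$. The solid equation is homogeneous, so the strong maximum principle gives $v<0$ on $(0,s(t))$ for every $t$. ∎

## 8 Conclusions

For the heated two-phase extruder under Assumptions 1–3, one inlet temperature measurement and inlet cooling suffice to reach the desired steady state in finite time while keeping the model valid. The steady heat flux through the interface makes this possible. It allows the front to move in both directions, and it couples both phases to the inlet in the linearized system. Barrel temperatures below the melting point, and the layer excluded by Assumption 2, are not treated here.
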